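# The Exact Speed Limit of the LMS Algorithm with Momentum for High-Dimensional Correlated Signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—Momentum in the least mean square (LMS) algorithm is usually found to be equivalent to a change of gain. We determine how much it can achieve when the samples are correlated and the number of parameters $p$ tends to infinity. The regressors are i.i.d. vectors, with i.i.d. components having all moments, passed through a fixed scalar filter $C$ that is stable and stably invertible. Consider any method that fixes the weight of each regressor on its arrival, as all momentum schemes with predetermined coefficients do. After $tp$ samples its squared error is, with high probability, at least $e^{-\rho^*t}-o(1)$ times the initial one, where $\rho^*$ is the energy of the causal part of $C(z)/C(1/z)$. For noise-free observations, heavy-ball momentum with a scalar error filter attains this bound. If the autocorrelation is a finite positive mixture of nonnegative geometric sequences, then momentum alone attains it, while plain LMS does so exactly for first-order autoregressions. For an autoregression with correlation time $\tau$ and a white component of power of order $1/\tau$, the best stable fixed tunings of LMS, heavy-ball and Nesterov momentum have time constants of order $p\tau$, $p\sqrt\tau$ and $p$, with $p\to\infty$ taken first.**

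***Index Terms*—least mean square methods, momentum, correlated signals, high-dimensional limits, prediction theory**

## I. Introduction

The LMS method of B. Widrow and M. E. Hoff [1] is often combined with the heavy-ball momentum of B. T. Polyak [2], or with that of Yu. Nesterov [3]. Analyses by S. Roy and J. J. Shynk [4], and by R. Sharma, W. A. Sethares and J. A. Bucklew [5], found little to be gained. For small gains and martingale difference noise, K. Yuan, B. Ying and A. H. Sayed [6] proved that momentum amounts to rescaling the gain.

L. Gerencsér, B. Cs. Csáji and S. Sabanis [7] outlined a corresponding small-gain analysis for stationary, mixing signals. They also observed that the practical case for momentum concerns the initial phase of learning with very many parameters, and that this case lacked a theory.

For independent samples the evidence is largely negative. Non-acceleration results at small batch sizes were given by R. Kidambi et al. [8] and D. Morwani et al. [9]. C. Paquette and E. Paquette [10] found that in high dimension a fixed heavy-ball momentum reproduces the learning curve of the plain method. For one pass over the data, the latter curve is derived in [11].

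Less is known for dependent samples. K. Banman et al. [12] showed that momentum can resonate with the data and diverge. Y. Jin, X. Zheng and L. Guo [13] studied the stability and tracking of momentum LMS for nonstationary signals. Closest to our question is the work of G. Bresler et al. [14]. For Gaussian first-order autoregressive, or AR(1), regressors, they proved that fixed gain LMS is slowed down by the correlation time, and that replaying stored samples recovers part of the loss. This leaves open whether momentum, which stores no samples, can do the same.

We answer this for regressors generated by a scalar temporal filter, as the dimension tends to infinity with the filter fixed. Theorem 1 gives a speed limit for a class containing all momentum schemes with predetermined coefficients. Theorem 2 gives the exact learning curve of every stable time-invariant linear scheme. Theorem 3 shows that the limit is attained for isotropic regressors and noise-free observations. For isotropic AR(1) signals momentum gains nothing. Theorem 4 shows that, after a vanishingly small white perturbation of such a signal, Nesterov's method removes the correlation time from the rate altogether.

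Several ingredients have precedents. Replacing inner products of regressors by their means goes back to the approximations of P. M. Clarkson and P. R. White [15] and H. J. Butterweck [16] for delay-line filters. Optimal weighting of independent samples was studied by O. Kinouchi and N. Caticha [17]. Projection onto sums with adapted weights is familiar from variance-optimal hedging [18], and the function $C(z)/C(1/z)$ from prediction theory [19].

## II. Preliminaries

Let $z$ denote the delay operator. A real series $\psi(z)=\sum_k\psi_kz^k$ acts on sequences by $(\psi\xi)_n=\sum_k\psi_k\xi_{n-k}$, and its adjoint is $\bar\psi(z):=\psi(1/z)$. Its *causal part* $\psi_+$, also written $[\psi]_+$, consists of the terms with $k\ge0$, and $\psi_-:=\psi-\psi_+$.

For series and sequences, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\ell^2$. Thus $\langle\psi,\psi'\rangle=\oint\psi\bar\psi'$, where $\oint$ is the mean over the unit circle. For matrices $\|\cdot\|$ is the operator norm. We write $\mathcal A$ for the causal series with exponentially decaying coefficients.

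**[C0]** The $\mathbb R^p$-valued regressors are
$$x_n=R^{1/2}\sum_{k\ge0}c_kw_{n-k},\tag{1}$$
where $C(z)=\sum c_kz^k\in\mathcal A$ has no zero in the closed unit disc, $\|C\|=1$ and $c_0>0$. The components of all the $w_n$ are i.i.d., with mean zero, variance one and finite moments of all orders. Their law and $C$ do not depend on $p$. The matrix $R$ is positive definite, $\operatorname{tr}R=p$, and $\|R\|$ is bounded in $p$.

Hence $\mathbb E[x_nx_m^{\rm T}]=r_{n-m}R$, where $S:=C\bar C=\sum_kr_kz^k$ is the spectral density. All stable, strictly minimum phase ARMA filters are allowed.

**[C1]** The observations are
$$y_n=x_n^{\rm T}\theta^*+v_n,\qquad v=C_v\nu,\tag{2}$$
where $C_v\in\mathcal A$ is fixed and may be zero. The $\nu_n$ are i.i.d. and independent of $(w_n)$, with a fixed law having mean zero, variance one and all moments. The initial value $\theta_0$ is non-random, and $|\theta_0-\theta^*|$ is bounded in $p$.

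We put $\Delta_n:=\theta_n-\theta^*$ and $S_v:=C_v\bar C_v$. Let $(\mathcal F_n)$ be any filtration for which $(w_n,\nu_n)$ is $\mathcal F_n$-measurable and independent of $\mathcal F_{n-1}$.

**Asymptotic notation.** We fix $T>0$ and consider times $n\le Tp$. Constants implied by $\lesssim$ do not depend on $p$, on time indices, or on the weights $\kappa_m$ introduced below. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(p^{-k})$ for every $k$, with the same uniformity.

Following [20], we write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le p^\varepsilon Y$ w.o.p. for every $\varepsilon>0$. Polynomially many such bounds hold simultaneously. A bound in every $L^q$, $q<\infty$, implies the corresponding $\prec$ bound.

## III. The Speed Limit

We call an estimator *causally weighted* if
$$\theta_N=\theta_0+\sum_{m=1}^N\kappa_mx_m,\qquad \kappa_m\ \text{real and }\mathcal F_m\text{-measurable}.\tag{3}$$
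The weights may depend on $N$, on $p$, and even on $\theta^*$.

In a momentum method with predetermined coefficients, $\kappa_m$ is the $m$-th output error times a non-random number. So (3) covers any number of momentum buffers, any predetermined schedules, mini-batching and iterate averaging. It also covers normalized and sign-error updates, and clipping of individual gradients in norm. It excludes methods that reweight old samples in the light of new ones, such as replay, recursive least squares, or momentum with data-dependent coefficients. Matrix gains are excluded too.

The central quantity of this paper is
$$\rho^*:=\|\varphi_+\|^2,\qquad\text{where}\quad\varphi(z):=\frac{C(z)}{C(1/z)}.\tag{4}$$

**Theorem 1.** *Assume C0, and let $\Delta_0\neq0$ be non-random. For every $\varepsilon>0$, every $N\le Tp$ and every causally weighted estimator, w.o.p.*
$$\Delta_N^{\rm T}R^{-1}\Delta_N\ \ge\ \big(e^{-\rho^*N/p}-p^{-1/2+\varepsilon}\big)\,\Delta_0^{\rm T}R^{-1}\Delta_0.\tag{5}$$

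The proof is given in Appendix B. It requires no bound on the weights.

To interpret $\rho^*$, consider one component of $Cw$. Its normalized *backward* innovation, the part of the present sample that cannot be linearly predicted from the future, is the same component of $\varphi w$. Thus $\rho^*$ is the fraction of the variance of this innovation explained by the present and the past. Since $|\varphi|=1$ on the circle and $\langle\varphi_+,C\rangle=c_0$, we have $c_0^2\le\rho^*\le1$.

**A martingale decomposition.** Both Theorem 1 and its converse start from the following lemma, proved in Appendix A. For adapted weights and a non-random symmetric matrix $Q$, define
$$Y_n:=\Delta_0+\sum_{m=1}^n\kappa_mx_m,\qquad \zeta^Q_n:=w_n^{\rm T}R^{1/2}QY_{n-1},$$
with $\kappa_n=\zeta_n^Q=0$ for $n\le0$. Let $\Gamma:=1+2\sum_{k\ge1}r_kz^k$, so that $\Gamma+\bar\Gamma=2S$. Choose $\varrho\in(0,1)$ with $|c_k|\lesssim\varrho^k$.

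**Lemma 1.** *Assume C0, $|\Delta_0|\lesssim1$ and $\|Q\|\lesssim1$. For $1\le m\le n\le Tp$,*
$$x_n^{\rm T}Qx_m=r_{n-m}\operatorname{tr}(QR)+O_\prec(p^{1/2}).\tag{6}$$
*Moreover, with $\epsilon_n:=\varrho^n+p^{1/2}\sum_{m\le n}\varrho^{n-m}|\kappa_m|$,*
$$x_n^{\rm T}QY_{n-1}=(C\zeta^Q)_n+\operatorname{tr}(QR)\sum_{m<n}r_{n-m}\kappa_m+O_\prec(\epsilon_n),\tag{7}$$
$$Y_n^{\rm T}QY_n-Y_{n-1}^{\rm T}QY_{n-1}=2\kappa_n(C\zeta^Q)_n+\operatorname{tr}(QR)\,\kappa_n(\Gamma\kappa)_n+O_\prec(|\kappa_n|\epsilon_n).\tag{8}$$

**Markov signals.** For the signal studied in [14], the optimal method can be identified in every dimension.

**Proposition 1.** *Let $x_n=ax_{n-1}+\sqrt{1-a^2}\,w_n$, with $|a|<1$ and Gaussian $w_n$, and let $v=0$. For all $p$ and $N$, normalized LMS with unit gain minimizes $\mathbb E|\Delta_N|^2$ among causally weighted estimators with square integrable terms $\kappa_mx_m$.*

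*Proof.* Let $\Pi_n$ be the orthogonal projection onto $x_n^\perp$. The error of normalized LMS is $W_n=\Pi_n\cdots\Pi_1\Delta_0$. By the Markov property, $\mathbb E[\Pi_{n+1}\cdots\Pi_Nx_n\mid\mathcal F_n]$ is a function of $x_n$. It is invariant under every orthogonal map fixing $x_n$, so it is a multiple of $x_n$. As $W_n\perp x_n$, we get $\mathbb E[W_N^{\rm T}x_n\mid\mathcal F_n]=0$.

Any competitor has the form $\Delta_N=W_N+\sum\kappa_n'x_n$ with adapted weights. Hence $\mathbb E|\Delta_N|^2=\mathbb E|W_N|^2+\mathbb E|\Delta_N-W_N|^2$. □

## IV. LMS with Momentum in High Dimension

We now consider the time-invariant linear schemes
$$e_n=y_n-x_n^{\rm T}\theta_{n-1},\qquad\theta_n=\theta_0+\frac1p\sum_{m=1}^ng_{n-m+1}\,(he)_m\,x_m,\tag{9}$$
with $e_n=0$ for $n\le0$. Here $h\in\mathcal A$ is a scalar *error filter*, and $g_k$ converges exponentially fast to the *effective gain* $\alpha$. Neither depends on $p$. We speak of *pure momentum* when $h=1$.

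The standard methods have $h=1$, gain $\mu/p$, momentum $\gamma\in[0,1)$ and $\alpha=\mu/(1-\gamma)$.

- The heavy-ball method is $\theta_n=\theta_{n-1}+\frac\mu px_ne_n+\gamma(\theta_{n-1}-\theta_{n-2})$, with $\theta_{-1}=\theta_0$. It has $g_k=\alpha(1-\gamma^k)$.
- Nesterov's method is $\vartheta_n=\theta_{n-1}+\frac\mu px_ne_n$, $\theta_n=\vartheta_n+\gamma(\vartheta_n-\vartheta_{n-1})$, with $\vartheta_0=\theta_0$. It has $g_k=\alpha(1-\gamma^{k+1})$.
- Plain LMS is the case $\gamma=0$ of either.

**The inner loop.** A correction along $x_m$ changes the later output errors through $x_n^{\rm T}x_m/p\approx r_{n-m}$. This feedback is described by
$$G:=\sum_{k\ge1}g_kr_kz^k,\qquad F:=1+hG,\qquad H:=\frac{\alpha h}{F}.\tag{10}$$

**[C2]** The function $F$ has no zero in the closed unit disc.

This is the natural stability requirement. For fixed $n$, by (6), $e_n$ differs by $o(1)$ in probability from the output of $1/F$ driven by $(v_m-x_m^{\rm T}\Delta_0)_{m\ge1}$. The variance of this output is at least $\Delta_0^{\rm T}R\Delta_0\sum_{k<n}(C/F)_k^2$, and the sum is unbounded in $n$ if C2 fails.

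**The associated ODE.** Define
$$A:=\oint SH,\qquad B:=\oint S^2|H|^2,\qquad V:=\oint SS_v|H|^2,\tag{11}$$
and let $P(t)$ solve
$$\dot P=-A(RP+PR)+\frac1p\big(B\operatorname{tr}(RP)+V\big)R,\qquad P(0)=\Delta_0\Delta_0^{\rm T}.\tag{12}$$

**Theorem 2.** *Under C0, C1 and C2, for every non-random symmetric $Q$ with $\|Q\|\le1$,*
$$\max_{n\le Tp}\big|\Delta_n^{\rm T}Q\Delta_n-\operatorname{tr}\big(QP(n/p)\big)\big|\prec p^{-1/2}.\tag{13}$$

The proof is given in Appendix C. The algorithm is not truncated.

Theorem 2 shows why the earlier analyses found only a rescaled gain. For pure momentum, $H=\alpha$ if the samples are independent, as in [10]. For the standard methods with correlated samples, $H=\alpha+O(\alpha^2)$ as $\alpha\to0$, which corresponds to the small-gain setting of [6], [7]. In general all the products $g_kr_k$ matter.

**The optimal scheme.** For $R=I$, the limiting squared error $D:=\operatorname{tr}P$ satisfies
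$$\dot D=-\rho D+V,\qquad\rho:=2A-B.\tag{14}$$
We call $\rho$ the *rate* of the scheme. Since $HC^2$ is causal, $A=\langle HC^2,\varphi_+\rangle$ and $B=\|HC^2\|^2$. Therefore
$$\rho=\rho^*-\|HC^2-\varphi_+\|^2,\tag{15}$$
and the rate equals $\rho^*$ exactly when $H=H^*:=\varphi_+/C^2$.

**Theorem 3.** *Assume C0 and C1 with $R=I$ and $v=0$.*

*(a) There is a heavy-ball scheme with an error filter that satisfies C2 and has rate $\rho^*$. For this scheme,*
$$\max_{n\le Tp}\big||\Delta_n|^2-e^{-\rho^*n/p}|\Delta_0|^2\big|\prec p^{-1/2}.$$

*(b) Suppose that, with the convention $0^0=1$,*
$$r_k=\sum_{j=1}^J\lambda_ja_j^k\quad(k\ge0),\qquad\lambda_j>0,\quad1>a_1>\dots>a_J\ge0.\tag{16}$$
*Then a pure momentum scheme satisfying C2 has rate $\rho^*$. If $J=1$, then $\rho^*=1-a_1^2$, and plain LMS with $\mu=1$ attains it. If $J\ge2$, the supremum of the rate of plain LMS over gains satisfying C2 is strictly below $\rho^*$.*

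*Proof of (a).* In fact every $H\in\mathcal A$ can be realized. Take $g_k=1-\gamma^k$, so that $\alpha=1$. As $\gamma\uparrow1$, $G$ tends to zero uniformly on the closed disc. Fix $\gamma$ such that $|GH|<1$ there, and set $h:=H/(1-GH)\in\mathcal A$. Then $F=1/(1-GH)$ satisfies C2, and $h/F=H$. Apply this to $H^*$ and use Theorem 2. □

Part (b) is proved in Appendix D.

**Equivalence modulo a change of clock.** Let $R$ be arbitrary and $A>0$. Then the solution of (12) is also the learning curve of plain LMS on *independent* samples, with gain $B/(Ap)$ and noise variance $V/B$, read at time $(A^2/B)t$. One correlated sample is therefore worth $A^2/B$ independent ones. By the Cauchy–Schwarz inequality, the maximum of this ratio over the schemes (9) is again $\rho^*$.

**The trade-off with noise.** For $D>0$, let $K_D\in\mathcal A$ be the spectral factor of $DS+S_v$ that has no zero in the closed disc. Then
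$$\rho D-V=2D\langle HCK_D,\,C/\bar K_D\rangle-\|HCK_D\|^2.$$
So, for $R=I$, the steepest descent $-\dot D$ that a stable scheme (9) can achieve at error level $D$ is exactly $D^2\|[C/\bar K_D]_+\|^2$.

## V. Comparing Plain, Heavy-Ball and Nesterov LMS

Fix $b\in(0,1)$, let $a=1-1/\tau>b$, and take $R=I$ and
$$C(z)=c_0\frac{1-bz}{1-az},\qquad c_0^2=\frac{1-a^2}{1+b^2-2ab}.\tag{17}$$
Then $r_k=(1-\delta)a^k$ for $k\ge1$, where $\delta=c_0^2b/a$. This is the autocorrelation of an AR(1) signal with correlation time $\tau$, plus white noise of power $\delta\asymp1/\tau$.

Let $\rho_{\rm LMS}$, $\rho_{\rm HB}$ and $\rho_{\rm Nes}$ be the suprema of the rates of the three standard methods. They are taken over all $\mu>0$ and, for the last two, all $\gamma\in[0,1)$, subject to C2.

**Theorem 4.** *For the signal (17), as $\tau\to\infty$ with $b$ fixed,*
$$\rho_{\rm LMS}\asymp\tau^{-1},\qquad\rho_{\rm HB}\asymp\tau^{-1/2},\qquad\liminf\rho_{\rm Nes}\ge\frac{b^2}{1+4b^2+b^4},$$
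*while*
$$\rho^*=1-\frac{(1-b^2)(a-b)^2}{(1-ab)^2}\longrightarrow b^2.\tag{18}$$

The proof, with explicit tunings, is given in Appendix E. The rates refer to the limit $p\to\infty$, taken before $\tau\to\infty$.

Thus the three methods have time constants of order $p\tau$, $p\sqrt\tau$ and $p$. Since $R=I$, the difference is caused entirely by temporal dependence. For $b=0$, all three best rates equal $1-a^2\asymp1/\tau$, by Theorem 3.

With noisy observations, this advantage belongs to the initial phase. For white noise of variance $\sigma_v^2$, the equilibrium $V/\rho$ of (14) is $\sigma_v^2$ for plain LMS with $\mu=1$. It is of order $\tau\sigma_v^2$ for the fast Nesterov tuning. This agrees with the practical picture described in [7]: momentum is faster at the start and worse in steady state.

## VI. Conclusions

For the signals (1), the speed of every causally weighted method is limited by one number, the causal energy $\rho^*$ of $C(z)/C(1/z)$. For isotropic regressors and noise-free observations this limit is attained. Momentum then gains nothing for AR(1) signals, but it gains an unbounded factor for arbitrarily small perturbations of them.

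Theorem 1 also holds for anisotropic regressors and noisy observations, but we do not claim that it is sharp there. Tapped delay lines do not have the form (1) and are not covered.

## Appendix A: Proof of Lemma 1

We use two classical facts throughout the appendices, for each $q\ge2$.

First, let $w$ have independent standardized components with bounded moments. Then $\|u^{\rm T}w\|_{L^q}\lesssim|u|$ and $\|w^{\rm T}Mw-\operatorname{tr}M\|_{L^q}\lesssim\|M\|_{\rm F}$ for non-random $u$ and $M$, where $\|\cdot\|_{\rm F}$ is the Frobenius norm [21].

Second, martingale differences $\xi_j$ satisfy Burkholder's inequality [22],
$$\Big\|\max_n\Big|\sum_{j\le n}\xi_j\Big|\Big\|_{L^q}\lesssim\Big\|\Big(\sum_j\xi_j^2\Big)^{1/2}\Big\|_{L^q}.$$
For $O(p)$ terms that are bounded in $L^q$, the right-hand side is $O(p^{1/2})$.

*Proof.* Let $M=R^{1/2}QR^{1/2}$. The first fact gives $\|w_i^{\rm T}Mw_j-\mathbf 1_{i=j}\operatorname{tr}M\|_{L^q}\lesssim p^{1/2}$; for $i\ne j$, apply it to the stacked vector $(w_i,w_j)$. Minkowski's inequality then gives (6).

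For $x_{n|m}:=R^{1/2}\sum_{j\le m}c_{n-j}w_j$, the same argument and the bound on linear forms give
$$x_{n|m}^{\rm T}Qx_m=r_{n-m}\operatorname{tr}(QR)+O_\prec(\varrho^{n-m}p^{1/2}),\qquad x_{n|0}^{\rm T}Q\Delta_0\prec\varrho^n.$$
Interchanging the two sums in $(C\zeta^Q)_n$ yields the exact identity
$$x_n^{\rm T}QY_{n-1}=(C\zeta^Q)_n+x_{n|0}^{\rm T}Q\Delta_0+\sum_{m=1}^{n-1}\kappa_m\,x_{n|m}^{\rm T}Qx_m,$$
which proves (7). Finally, the left-hand side of (8) is $2\kappa_nx_n^{\rm T}QY_{n-1}+\kappa_n^2x_n^{\rm T}Qx_n$, so (8) follows from (6) and (7). □

## Appendix B: Proof of Theorem 1

Multiplying $\Delta_0$, $\Delta_N$ and the $x_n$ by $R^{-1/2}$, and rescaling, we may assume that $R=I$ and $|\Delta_0|=1$. We use Lemma 1 with $Q=I$, noting that $Y_N=\Delta_N$. Write $\zeta=\zeta^I$, and set $\kappa$ and $\zeta$ to zero outside $[1,N]$.

All errors will be measured against the random quantity
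$$\Lambda:=1+p\|\kappa\|^2.$$
By the Cauchy–Schwarz and Young inequalities,
$$\sum_n|\kappa_n|\epsilon_n\lesssim\|\kappa\|+p^{1/2}\|\kappa\|^2\lesssim p^{-1/2}\Lambda.\tag{19}$$

**Step 1: A priori bounds.** Write $\zeta_j=|Y_{j-1}|\chi_j$, where $\chi_j$ is the component of $w_j$ along $Y_{j-1}$, or along a fixed unit vector if $Y_{j-1}=0$. The $\chi_j$ are martingale differences with conditional variance one and bounded moments.

Let $M:=\max_{n\le N}|Y_n|$ and $W:=\sum_{n\le N}\big||Y_n|^2-|Y_{n-1}|^2\big|$. Then $\|\zeta\|\prec p^{1/2}M$. By (8) and (19),
$$W\prec\|\kappa\|\|\zeta\|+\Lambda\prec\Lambda^{1/2}M+\Lambda.$$
Since $M^2\le1+W$, it follows that
$$M^2+W\prec\Lambda,\qquad\|\zeta\|\prec(p\Lambda)^{1/2}.\tag{20}$$

**Step 2: An energy identity.** For a fixed $\beta\in[0,2]$, let $\omega_n:=e^{\beta n/p}$ and put
$$\tilde\kappa_n:=\omega_n^{1/2}\kappa_n,\qquad\tilde\zeta_n:=\omega_n^{1/2}\zeta_n,\qquad s_n:=\omega_n^{1/2}|Y_{n-1}|,\qquad E:=\sum_{n=1}^Ns_n^2.$$
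Summation by parts gives
$$\omega_N|Y_N|^2=1+\sum_{n=1}^N\omega_n\big(|Y_n|^2-|Y_{n-1}|^2\big)+(1-e^{-\beta/p})E.$$
Insert (8). In each term that couples time $n$ with a time $j\le n$, replace $\omega_n$ by $(\omega_n\omega_j)^{1/2}$. The two differ by $O((n-j)/p)$, so the total change is $\lesssim(\|\kappa\|\|\zeta\|+p\|\kappa\|^2)/p\prec\Lambda/p$. Replacing $1-e^{-\beta/p}$ by $\beta/p$ also costs $O_\prec(\Lambda/p)$.

Now let $d:=C\tilde\kappa$. This sequence is adapted, because $C$ is causal. We have
$$\langle\tilde\kappa,\Gamma\tilde\kappa\rangle=\langle\tilde\kappa,S\tilde\kappa\rangle=\|d\|^2,\qquad\langle\tilde\kappa,C\tilde\zeta\rangle=\langle C^{-1}d,C\tilde\zeta\rangle=\langle d,\varphi\tilde\zeta\rangle.$$
Hence
$$\omega_N|\Delta_N|^2=1+p\|d\|^2+2\langle d,\varphi\tilde\zeta\rangle+\frac\beta pE+O_\prec(p^{-1/2}\Lambda).\tag{21}$$

**Step 3: The sequence $\tilde\zeta$ is empirically white.** We claim that, for each fixed $\psi\in\mathcal A$,
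$$\|\psi\tilde\zeta\|^2=\|\psi\|^2E+O_\prec(p^{1/2}\Lambda).\tag{22}$$
The coefficients of $\psi\bar\psi$ decay exponentially, so it suffices to show, uniformly for $0\le k<N$, that
$$\sum_{j=k+1}^N\chi_j\chi_{j-k}\,s_js_{j-k}=\mathbf 1_{k=0}\,E+O_\prec\big((k+1)p^{1/2}\Lambda\big).$$

As $|x_j|\prec p^{1/2}$, we have $\sum_j|s_j-s_{j-1}|\prec p^{1/2}\sum_j|\kappa_j|+M\prec(p\Lambda)^{1/2}$. Replacing $s_{j-k}$ by $s_j$ therefore costs $O_\prec(kp^{1/2}\Lambda)$.

The variables $\chi_j\chi_{j-k}-\mathbf 1_{k=0}$ are martingale differences with bounded moments, so their partial sums are $\prec p^{1/2}$. By (20), the maximum and the total variation of $(s_j^2)$ are $\prec\Lambda$. Summation by parts proves the claim.

**Step 4: Large weights cannot help.** Take $\beta=2$. Since $\varphi$ is an isometry of $\ell^2$,
$$2\langle d,\varphi\tilde\zeta\rangle\ge-\frac p2\|d\|^2-\frac2p\|\tilde\zeta\|^2.$$
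By (21), and (22) with $\psi=1$,
$$e^{2T}|\Delta_N|^2\ge1+\frac p2\|d\|^2-O_\prec(p^{-1/2}\Lambda).$$
We have $\|d\|^2\ge(\min S)\|\kappa\|^2$, so the right-hand side is w.o.p. at least a positive constant times $\Lambda$. Thus there is a constant $K$ such that, w.o.p., $|\Delta_N|\le1$ implies $\Lambda\le K$. As (5) is trivial when $|\Delta_N|>1$, it remains to prove it on the event $\{\Lambda\le K\}$.

**Step 5: Only the causal part can be exploited.** Take $\beta=\rho^*$. Completing the square and using (22),
$$p\|d\|^2+2\langle d,\varphi_+\tilde\zeta\rangle\ge-\frac1p\|\varphi_+\tilde\zeta\|^2=-\frac{\rho^*}pE-O_\prec(p^{-1/2}\Lambda).\tag{23}$$
The remaining term is
$$\langle d,\varphi_-\tilde\zeta\rangle=\sum_{j=1}^N\pi_j\chi_j,\qquad\pi_j:=s_j\sum_{m<j}\varphi_{m-j}d_m.$$
Since $d$ is adapted, $\pi_j$ is $\mathcal F_{j-1}$-measurable. Also $\|\pi\|\lesssim M\|\kappa\|\prec p^{-1/2}\Lambda$.

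Fix $\varepsilon'>0$, and replace $\pi_j$ by zero whenever $\sum_{i\le j}\pi_i^2>p^{-1+2\varepsilon'}$. This preserves predictability, and on $\{\Lambda\le K\}$ it changes nothing, w.o.p. By Burkholder's inequality, the modified sum has $L^q$-norm
$$\lesssim p^{-1/2+\varepsilon'}\big\|\max_j|\chi_j|\big\|_{L^q}\lesssim p^{-1/2+\varepsilon'+1/q}.$$
Since $\varepsilon'$ and $q$ are arbitrary, $\langle d,\varphi_-\tilde\zeta\rangle\prec p^{-1/2}$ on $\{\Lambda\le K\}$. On this event, (21) and (23) give $e^{\rho^*N/p}|\Delta_N|^2\ge1-O_\prec(p^{-1/2})$, which is (5). □

## Appendix C: Proof of Theorem 2

**Lemma 2.** *Let $\xi,\xi'$ be martingale difference sequences, zero at times $\le0$, with uniformly bounded moments of every order. Let $\psi,\psi'\in\mathcal A$. Let $\ell_m$ be non-random, with $|\ell_m|\lesssim1$ and $|\ell_m-\ell_{m-1}|\lesssim1/p$. Then, for $n\le Tp$,*
$$\sum_{m=1}^n\ell_m(\psi\xi)_m(\psi'\xi')_m=\langle\psi,\psi'\rangle\sum_{m=1}^n\ell_m\,\mathbb E[\xi_m\xi_m'\mid\mathcal F_{m-1}]+O_\prec(p^{1/2}).$$

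*Proof.* The left-hand side is $\sum_{k,l}\psi_k\psi_l'\sum_m\ell_m\xi_{m-k}\xi'_{m-l}$. For $k\ne l$, the inner sum is a martingale, of size $O(p^{1/2})$ in $L^q$. For $k=l$, the same holds after subtracting the conditional means, and shifting the index of these means by $k$ costs $O(k)$ in $L^q$. Sum over $k,l$ by Minkowski's inequality. □

We now prove the theorem. The constant $\varrho<1$ may be increased from line to line.

Put $\kappa_n:=\alpha(he)_n/p$, so that
$$\Delta_n-Y_n=\frac1p\sum_{m=1}^n(g_{n-m+1}-\alpha)(he)_mx_m.\tag{24}$$
Write (12) as $\dot P=\mathcal LP+VR/p$, where
$$\mathcal LX:=-A(RX+XR)+\frac Bp\operatorname{tr}(RX)R.$$
The map $\mathcal L$ is self-adjoint for the trace inner product. It is bounded, uniformly in $p$, in both the operator norm and the trace norm. Hence $K:=1+\sup_p\sup_{t\le T}|\operatorname{tr}P(t)|$ is finite.

Let $\sigma$ be the smaller of $\lfloor Tp\rfloor$ and the first $n$ with $|Y_n|^2>K$. From now on $\zeta=\zeta^I$ and $\nu$ are set to zero outside $[1,\sigma]$, without changing the observations. Both are then martingale difference sequences with bounded moments.

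**Step 1: The output errors.** Insert (24), (6) and (7) into $e_n=v_n-x_n^{\rm T}\Delta_{n-1}$, and use $\operatorname{tr}R=p$. For $1\le n\le\sigma$ this gives
$$(Fe)_n=(C_v\nu-C\zeta)_n+O_\prec\Big(\varrho^n+p^{-1/2}\max_{m\le\sigma}|e_m|\Big).$$
By C2, $1/F\in\mathcal A$. Hence $\max_{m\le\sigma}|e_m|\prec1+p^{-1/2}\max_{m\le\sigma}|e_m|$, and so $\max_{m\le\sigma}|e_m|\prec1$. Applying $H$ to the last display, and using (24) once more, we obtain for $n\le\sigma$
$$p\kappa_n=\eta_n+O_\prec(\varrho^n+p^{-1/2}),\qquad|\Delta_n-Y_n|\prec p^{-1/2},\tag{25}$$
where $\eta:=HC_v\nu-HC\zeta$.

**Step 2: The drift.** Fix $N\le Tp$. For $0\le n\le N$, let
$$Q_n:=e^{(N-n)\mathcal L/p}Q,\qquad\ell_n:=\operatorname{tr}(Q_nR)/p.$$
Then $\|Q_n\|\lesssim1$, and $Q_n-Q_{n-1}=-\mathcal LQ_n/p+O(p^{-2})$ in operator norm.

Let $\zeta_j':=w_j^{\rm T}R^{1/2}Q_jY_{j-1}\mathbf 1_{1\le j\le\sigma}$. Since $\|Q_n-Q_j\|\lesssim(n-j)/p$, we have $(C\zeta^{Q_n})_n=(C\zeta')_n+O_\prec(1/p)$ for $n\le\sigma$. On $\{N\le\sigma\}$, (8) and (25) give
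$$\sum_{n=1}^N\big(Y_n^{\rm T}Q_nY_n-Y_{n-1}^{\rm T}Q_nY_{n-1}\big)=\frac1p\sum_{n=1}^N\big(2\eta_n(C\zeta')_n+\ell_n\eta_n(\Gamma\eta)_n\big)+O_\prec(p^{-1/2}).\tag{26}$$

For $n\le\sigma$, the conditional means of $\zeta_n^2$, $\zeta_n\zeta_n'$ and $\nu_n^2$ are $Y_{n-1}^{\rm T}RY_{n-1}$, $Y_{n-1}^{\rm T}RQ_nY_{n-1}$ and $1$. Those of $\nu_n\zeta_n$ and $\nu_n\zeta_n'$ vanish. Moreover,
$$\langle HC,C\rangle=A,\qquad\langle HC,\Gamma HC\rangle=B,\qquad\langle HC_v,\Gamma HC_v\rangle=V.$$
By Lemma 2, the right-hand side of (26) equals
$$\frac1p\sum_{n=1}^N\big(Y_{n-1}^{\rm T}(\mathcal LQ_n)Y_{n-1}+V\ell_n\big)+O_\prec(p^{-1/2}).$$

Add $\sum_nY_{n-1}^{\rm T}(Q_n-Q_{n-1})Y_{n-1}$ to both sides of (26). The left-hand side telescopes, and the terms containing $\mathcal LQ_n$ cancel. On $\{N\le\sigma\}$ we obtain
$$Y_N^{\rm T}QY_N=\Delta_0^{\rm T}Q_0\Delta_0+\frac Vp\sum_{n=1}^N\ell_n+O_\prec(p^{-1/2})=\operatorname{tr}\big(QP(N/p)\big)+O_\prec(p^{-1/2}).$$
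The last equality is the variation of constants formula for (12), with the integral replaced by a Riemann sum.

**Step 3: Removing the stopping time.** By a union bound, the last estimate holds for all $N\le\sigma$ at once. With $Q=I$ and $N=\sigma$, it gives $|Y_\sigma|^2<K$ w.o.p. Hence $\sigma=\lfloor Tp\rfloor$ w.o.p., and (13) follows from (25). □

## Appendix D: Proof of Theorem 3(b)

We use the elementary identity
$$\Big[\frac{\bar f}{1-az}\Big]_+=\frac{f(a)}{1-az},\qquad f\in\mathcal A,\quad0\le a<1.\tag{27}$$

If $J=1$, then $C=\sqrt{1-a_1^2}/(1-a_1z)$, and (27) gives $\varphi_+=C/C(a_1)$. Thus $\rho^*=1-a_1^2$ and $H^*=1-a_1z$. Plain LMS with $\mu=1$ has $F=1/(1-a_1z)$, so it satisfies C2 and $H=H^*$. From now on let $J\ge2$.

**The spectral factor.** By (16),
$$S(z)=\sum_{j=1}^J\frac{\lambda_j(1-a_j^2)}{(1-a_jz)(1-a_j/z)}.$$
On $(a_{j+1},a_j)$, this function is positive near the left endpoint and tends to $-\infty$ at the right endpoint. So it has a zero $b_j$ there. Clearing denominators gives a symmetric Laurent polynomial of degree at most $J-1$, whose zeros are therefore exactly the $b_j^{\pm1}$. Consequently
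$$C(z)=c_0\frac{\prod_{j<J}(1-b_jz)}{\prod_{j\le J}(1-a_jz)}=\sum_{j=1}^J\frac{u_j}{1-a_jz}.$$
The $u_j$ are the residues of $c_0\prod(s-b_j)/\prod(s-a_j)$, and they are positive by interlacing. Applying (27) with $f=C$ and with $f=1/C$ gives
$$\lambda_j=u_jC(a_j),\qquad\varphi_+(z)=\sum_{j=1}^J\frac{u_j}{C(a_j)(1-a_jz)}.\tag{28}$$

**Pure momentum is optimal.** Set $\alpha:=H^*(0)>0$ and $F^*:=\alpha C^2/\varphi_+$, so that $F^*(0)=1$. By (28), $\varphi_+$ has positive real part on $|z|\le1/a_1$, apart from its pole at $1/a_1$. Hence that point is the only pole of the rational function $F^*$ in this disc. By (28), the principal part there is $\alpha\lambda_1/(1-a_1z)$.

It follows that $g_k:=F_k^*/r_k$ converges to $\alpha$ exponentially fast. This choice, with $h=1$, gives $F=F^*$. So C2 holds and $H=H^*$.

**Plain LMS is not.** Suppose that the rates of plain LMS approach $\rho^*$ along a sequence of gains satisfying C2. By (15), $H\to H^*$ in $\ell^2$, so the gains $H(0)$ converge to $\alpha=H^*(0)$. Each Taylor coefficient of $H$ is a polynomial in the gain. Hence the gain $\alpha$ itself gives $H=H^*$, that is,
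$$F\varphi_+=\alpha C^2,\qquad F=1-\alpha+\alpha\sum_j\frac{\lambda_j}{1-a_jz}.$$

The derivative of $F$ is positive on the real line away from its poles, so its real zeros are simple. Since $C^2$ has double zeros at the $J-1$ points $1/b_j$, the function $\varphi_+$ vanishes at all of them.

Over the common denominator $\prod(1-a_jz)$, both $\varphi_+$ and $C$ have numerators of degree at most $J-1$. They are therefore proportional, and (28) gives $C(a_1)=C(a_2)$. This is impossible, since $C$ is strictly increasing on $[0,1)$. □

## Appendix E: Proof of Theorem 4

Here implied constants depend only on $b$, and $\tau$ is large. Note that $c_0^2\asymp\delta\asymp1/\tau$ and $C(a)^2\asymp\tau$.

**The limit.** The only pole of
$$\varphi(z)=\frac{(1-bz)(z-a)}{(1-az)(z-b)}$$
in the unit disc is $b$, with residue $u=(1-b^2)(b-a)/(1-ab)$. So $\varphi_-=u/(z-b)$ and $\rho^*=1-u^2/(1-b^2)$, which is (18).

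**A common upper bound.** For pure momentum satisfying C2,
$$A=\sum_{k\ge0}H_kr_k=\alpha\delta+(1-\delta)H(a).\tag{29}$$
By the Cauchy–Schwarz inequality, $|H(a)|C(a)^2\le\|HC^2\|(1-a^2)^{-1/2}$. Thus $|H(a)|\lesssim(B/\tau)^{1/2}$, and
$$\rho\le2\alpha\delta-B/2+O(1/\tau).\tag{30}$$

**Heavy ball, upper bound.** Put $\bar\mu:=\mu(1-\delta)$. Summing the series (10) gives
$$F=\frac{L(z)}{(1-az)(1-a\gamma z)},\qquad L(z):=1-a(1+\gamma-\bar\mu)z+a^2\gamma z^2.$$
We have $L(1)>0$ and $a^2\gamma<1$, so C2 is equivalent to $L(-1)>0$. In particular, C2 forces $\mu\lesssim1$. Also
$$B\asymp\frac{\alpha^2}{\tau^2}\oint\frac{|1-a\gamma z|^2}{|1-az|^2|L|^2}.\tag{31}$$
The variance formula for a second-order autoregression reads
$$\oint\frac1{|L|^2}=\frac{1+a^2\gamma}{(1-a^2\gamma)L(1)L(-1)}\ge\frac1{2(1-a^2\gamma)},\tag{32}$$
where we used $L(1)L(-1)\le(1+a^2\gamma)^2$.

On the circle, $|1-az|\le|1-a\gamma z|+a(1-\gamma)\le2|1-a\gamma z|$. Moreover, $1-a^2\gamma\le2/\tau+(1-\gamma)$ and $1-\gamma=\mu/\alpha\lesssim1/\alpha$. Hence $B\gtrsim\min(\alpha^2/\tau,\alpha^3/\tau^2)$. By (30), with positive constants $k_1,k_2$,
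$$\rho\le k_1\frac\alpha\tau-k_2\min\Big(\frac{\alpha^2}\tau,\frac{\alpha^3}{\tau^2}\Big)+O(1/\tau)\lesssim\tau^{-1/2}.$$

**Heavy ball, lower bound.** Take $\bar\mu=1$ and $1-\gamma=K\tau^{-1/2}$, with $K\ge1$ fixed. Then C2 holds, $\alpha\asymp\tau^{1/2}/K$, and $L\to1-z+z^2$.

On the arc $|\arg z|\le\pi/6$, $|L|$ is bounded below and $|1-a\gamma z|/|1-az|\le1+(1-\gamma)/|1-az|$. This arc contributes $\lesssim1+K^2$ to the integral in (31). On the rest of the circle the ratio is bounded, and by (32) the contribution is $\lesssim\tau^{1/2}/K$.

Since $H(a)>0$, (29) gives $A\ge\alpha\delta$. Thus, with positive constants $k_3,k_4$ independent of $K$,
$$\rho\ge\tau^{-1/2}\big(k_3K^{-1}-k_4K^{-3}\big)-O(1/\tau).$$
A large enough $K$ gives $\rho_{\rm HB}\gtrsim\tau^{-1/2}$.

**Plain LMS.** Here $\alpha=\mu\lesssim1$, so (30) gives $\rho\lesssim1/\tau$. For $\mu=1$ we have $F+\bar F=1+S$. Hence $F$ has positive real part on the closed disc, C2 holds, and
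$$\rho=\oint\frac{S(F+\bar F-S)}{|F|^2}=\|C/F\|^2\ge c_0^2\gtrsim1/\tau.$$
For white observation noise, $V=\sigma_v^2\|C/F\|^2=\sigma_v^2\rho$.

**Nesterov's method.** Now
$$G=\frac{\bar\mu\,az(1+\gamma-a\gamma z)}{(1-az)(1-a\gamma z)}.$$
The choice $\bar\mu=1$ gives $1/F=(1-az)(1-a\gamma z)$, so C2 holds for every $\gamma$.

Fix $s>0$ and put $1-\gamma:=\mu c_0^2/s$, so that $\alpha c_0^2=s$ and $1-\gamma=O(1/\tau)$. Then
$$HC^2=s(1-bz)^2\Big(1+\frac{a(1-\gamma)z}{1-az}\Big)\longrightarrow s(1-bz)^2\quad\text{in }\ell^2,$$
and therefore $B\to s^2(1+4b^2+b^4)$. Also $H(a)=\alpha(1-a^2)(1-a^2\gamma)\to0$, so $A\to sb$ by (29).

With $s=b/(1+4b^2+b^4)$, the rate $2A-B$ tends to $b^2/(1+4b^2+b^4)$. For white observation noise, $V=\sigma_v^2\|HC\|^2\asymp\sigma_v^2\alpha^2c_0^2\asymp\tau\sigma_v^2$, as stated in Section V. □
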